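# Small Auxiliary Heads and Adversarial Gradients: A Sharp Threshold for Routed Networks with Limited Uploads

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Adversarial Decoupled Learning (FADE) trains a module against a small auxiliary head in place of the later modules, and bounds the resulting gradient error. We ask how far any head could reduce this error. We study frozen later modules made of many equally sized experts, at most one of which is active on each feature vector. A head is an arbitrary message that is $R$ times shorter than their weights. Each client holds one example, participates once, and sends an upload of bounded leakage. In this setting, the standard gradient in one weight can be estimated to error $\eta$ with $O(R/\eta^2)$ clients. For the adversarial gradient and fixed $R$, the worst-case number is $\eta^{-2\max(1,R-1)+o(1)}$. Halving the download thus leaves the exponent unchanged, and any further compression raises it. At small constant error the cost is $\exp(\Theta(R))$, and with fewer clients FADE's error bound is optimal up to a constant factor. The upper bound uses an explicit rank-weighted head and exact inner maximization. The lower bound covers every encoding of the head and every adaptive server.

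## 1 Introduction

Adversarial training of a large network is out of reach for many federated clients. FADE [10] cuts the network into modules and lets a client train a single module against an auxiliary head, following decoupled greedy learning [1]. The client then computes the gradient of a different loss from the one we want to minimize. This is called objective inconsistency.

Theorem 2 of [10] bounds the inconsistency using only robustness and smoothness, and FedProphet [11] relies on the same inequality. The bound does not reward a head for resembling the later modules. One might therefore hope to do much better with a distilled head, a learned gradient predictor [7], or a random sub-model [2] whose errors cancel across clients.

We test this hope on routed networks, where random sub-models remove the inconsistency of standard training completely. A clean example meets one expert, so sampling experts gives an unbiased gradient. An adversary can instead steer the example to the worst expert within reach, and a maximum is much harder to recover from a sample than a sum. Table 1 gives the resulting costs.

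**Table 1:** Worst-case number of clients needed to estimate the gradient in one weight, for routed networks with $N$ frozen experts and the protocols of Section 2. The middle rows assume $N/\log(1/\eta)\to\infty$. The last row assumes $N\ge C_\eta R^2$.

| Gradient | Regime | Clients |
|---|---|---|
| Standard | $N\ge R$ | $O(R/\eta^2)$ |
| Adversarial | fixed $1<R\le2$, $\eta\to0$ | $\eta^{-2+o(1)}$ |
| Adversarial | fixed $R>2$, $\eta\to0$ | $\eta^{-2(R-1)+o(1)}$ |
| Adversarial | fixed $\eta\le0.24$, $R\to\infty$ | $\exp(\Theta(R))$ |

Within this model, we make three contributions.

1. We construct a head whose expected gradient is arbitrarily close to the joint adversarial gradient, provided there are enough experts.
2. We prove that no head achieves a better exponent. The exponent is that of lossy population recovery [9], where coordinates are erased at random. We show that it remains optimal when erasure is replaced by an arbitrary encoding of the same length.
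3. We show that the obstruction also applies to training the module. Without routing, every fixed $R>1$ can be exponentially costly.

## 2 Preliminary

**Decoupled Learning** A module maps an input $x$ to a feature $z=f(x;w)$. The later modules are frozen and define a loss $\tilde l(z)$. We suppress labels. For a population of examples, the standard and adversarial objectives are

$$L^{\rm std}(w)=\mathbb E\,\tilde l(f(x;w)),\qquad L^{\rm adv}(w)=\mathbb E\sup_{\|\delta\|_\infty\le\epsilon}\tilde l(f(x+\delta;w)).$$

Suppose the head loss and $\tilde l$ are $\beta$- and $\beta'$-smooth in $z$, and change by at most $c$ and $c'$ on a sufficiently large ball. Theorem 2 of [10] bounds the difference between their gradients in $w$ by

$$\|\partial z/\partial w\|\sqrt{2(c+c')(\beta+\beta')}.\tag{1}$$

**Routed Networks** An architecture is *routed* if

$$\tilde l(z)=\sum_{j=1}^N l_j(z;t_j),\qquad t_j\in\{\pm1\}^B,$$

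where the experts $l_j$ are nonnegative and at most one is nonzero at each $z$. A top-1 mixture of experts [5] with a public router is an example. The architecture is public, and only the server knows the $NB$ weight bits $t=(t_1,\dots,t_N)$. The adversarial loss of an example is

$$\max_j A_j,\qquad A_j=\sup_{\|\delta\|_\infty\le\epsilon}l_j(f(x+\delta;w);t_j).$$

We normalize each $l_j(f(x;w);t_j)$ to be 1-Lipschitz in $w$. We consider points $w$ at which these functions, the $A_j$, and $\max_jA_j$ are differentiable for almost every example. Almost every $w$ qualifies. At such a point, $\nabla\max_jA_j=\nabla A_{j^*}$ for every maximizer $j^*$.

**Protocols** The server contacts $n$ clients in sequence. Each holds one independent example from an unknown population. Public coins are free. A protocol has *compression ratio* $R$ and *leakage* $u$ if it obeys two limits.

- Each client receives $b=\lfloor NB/R\rfloor$ bits, which we call its head. The head may depend arbitrarily on $t$, the coins, and all earlier uploads.
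- Given the head and the coins, the client's upload has a density $q(\cdot\mid x)$ with respect to a probability measure $\nu$ that does not depend on $x$, and $\int q(\cdot\mid x)^2\,d\nu\le2^u$ for all $x$.

Any $u$-bit upload qualifies. So does a vector of any dimension that is clipped to norm one and perturbed by $\mathcal N(0,\varsigma^2I)$, with $u=\varsigma^{-2}\log_2e$. Some such limit is necessary, since otherwise a client could upload its example.

Client programs are fixed before $t$ is chosen, and computation is unrestricted. When counting clients, we take $w$ to be one scalar weight at a public value. A protocol has *error* $\eta$ if, for every $t$ and every population, its estimate is within $\eta$ of the gradient with probability at least $2/3$. We write

$$\kappa(R)=2\max(1,R-1).$$

## 3 The Cost of Objective Consistency

Section 3.1 gives the head. Section 3.2 builds an architecture on which arbitrary heads behave like subsets of experts, and Section 3.3 derives the lower bounds. Section 3.4 drops the routing assumption.

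### 3.1 A Rank-Weighted Auxiliary Head

The client attacks each expert it receives and combines the gradients with signed weights that depend on rank. The weights $c_0,c_1,\dots$ are defined in Appendix A.

**Algorithm 1** Rank-weighted head, with parameter $\mu>\max(2,R)$

1. Sample each expert independently with probability $1/\mu$, using the public coins.
2. If more than $N/R$ experts are sampled, set $\hat g=0$ and stop. Otherwise send their weights to the client.
3. Compute $A_j$ and $\nabla A_j$ for the sampled experts. List them as $j_0,j_1,\dots$ in decreasing order of $A_j$, breaking ties by index.
4. Set $\hat g=\mu\sum_r c_r\nabla A_{j_r}$.

**Theorem 1.** *Let $R>1$ and $0<\eta<1/2$. For every routed architecture, the following errors are achieved with compression ratio $R$ and two-bit uploads.*

*(a) If $N\ge R$, then $\lceil6R/\eta^2\rceil$ clients give error $\eta$ for the standard gradient.*

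*(b) For each $\gamma>0$ there is $C=C(R,\gamma)$ such that, if $N\ge C\log(1/\eta)$, then $C\eta^{-\kappa(R)-\gamma}$ clients give error $\eta$ for the adversarial gradient.*

*(c) There is an absolute constant $C$ such that, if $N\ge CR^2\log(1/\eta)$, then $\eta^{-CR}$ clients give error $\eta$ for the adversarial gradient.*

The proof is in Appendix A.

**Remark 1.** The bounds on the bias and size of $\hat g$ hold in Euclidean norm for $w$ of any dimension. Thus $\hat g$ can serve as the auxiliary gradient of a whole module.

### 3.2 Arbitrary Heads Reveal Only a Subset of the Experts

Let $B$ be a power of two, and view $t_j$ as a table indexed by $\{\pm1\}^{\log_2B}$. A *block* $a=(a_0,a_1,\dots,a_\ell)$ consists of a sign $a_0$ and $\ell$ table addresses. Put

$$\chi(a;t_j)=a_0\prod_{r=1}^{\ell}t_j(a_r).$$

**Architecture** The module clips every input coordinate to $[-1,1]$ and then multiplies the first by $w$. Write its output as $z=(z_0,v,z_1,\dots,z_N)$, where $v$ has $\lceil\log_2N\rceil$ coordinates and each $z_j$ has the length of a block. Fix distinct sign vectors $v^1,\dots,v^N$ and define

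$$l_j(z;t_j)=\frac{1+\sin z_0}{2}\sum_{a:\,\chi(a;t_j)=1}\bigl(1-\|v-v^j\|_2^2-\|z_j-a\|_2^2\bigr)_+^2.\tag{2}$$

A term is nonzero only if $v$ and $z_j$ have the sign patterns $v^j$ and $a$. Hence at most one term among all experts is nonzero, and the architecture is routed. Evaluating it takes $\ell$ table lookups.

Each bump has gradient norm below 2 and an 8-Lipschitz gradient, and the bumps have disjoint interiors. It follows that $\tilde l$ is 9-smooth, with values in $[0,1]$.

**Populations** Let $\pi_0,\pi_1$ be permutation-invariant distributions on *patterns* $y\in\{\pm1\}^N$. An example from $\mathcal D_+$ is drawn as follows.

1. Draw a uniform sign $\sigma$.
2. Draw $y\sim\pi_1$ if $\sigma=1$, and $y\sim\pi_0$ otherwise.
3. Independently for each $j$, draw a uniform block $x_j$ subject to $\chi(x_j;t_j)=y_j$.
4. Output $x=(2\sigma,0,2x_1,\dots,2x_N)$.

The population $\mathcal D_-$ exchanges $\pi_0$ and $\pi_1$.

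Take $\epsilon=1$. The adversary can move $v$ anywhere in its cube and cannot change any other feature. Therefore $A_j=\mathbf 1[y_j=1](1+\sigma\sin w)/2$. Let $\alpha_i$ be the probability under $\pi_i$ that $y$ has a positive entry, and let $\Delta=\alpha_1-\alpha_0$. Then

$$L^{\rm adv}_\pm(w)=\frac{\alpha_0+\alpha_1}{4}\pm\frac\Delta4\sin w.\tag{3}$$

The two populations have opposite gradients. The next lemma, proved in Appendix B.1, limits the server's ability to tell them apart.

**Lemma 1.** *For each $\varrho>1$ there is $C_\varrho$ with the following property. Suppose $\ell,B\ge C_\varrho(u+N+\log n)$, and put $k=\min(N,\lfloor\varrho N/R\rfloor)$. Let $P_i$ be the law, under $\pi_i$, of the number of positive entries among $y_1,\dots,y_k$. Suppose*

$$H^2:=\sum_j\Bigl(\sqrt{P_0(j)}-\sqrt{P_1(j)}\Bigr)^2\le\frac1{100n}.$$

*If $t$ and the population in $\{\mathcal D_+,\mathcal D_-\}$ are chosen uniformly, then any protocol with $n$ clients, ratio $R$ and leakage $u$ identifies the population with probability at most $0.57$.*

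**Remark 2.** It matters that $\varrho$ can be arbitrarily close to one. Losing a constant factor in $k$ would change the exponent below.

### 3.3 Lower Bounds

**Theorem 2.** *For each $R>1$ and $\gamma>0$ there are $C,\eta_0>0$ such that the following holds. Let $\eta<\eta_0$, $N\ge C\log(1/\eta)$ and $\ell=\lceil C(u+N)\rceil$, and let $B\ge\ell$ be a power of two. On architecture (2), every protocol with ratio $R$, leakage $u$ and error $\eta$ for the adversarial gradient at $w=0$ uses more than*

$$\eta^{-\kappa(R)+\gamma}$$

*clients. The same bound holds for protocols that, for every $t$ and population, output $\hat w$ with $L^{\rm adv}(\hat w)\le\min L^{\rm adv}+\eta$ with probability at least $2/3$.*

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $R\ge C$, $N\ge R^2$ and $\ell=\lceil C(u+N)\rceil$, and let $B\ge\ell$ be a power of two. Consider a protocol on architecture (2) with ratio $R$, leakage $u$ and at most $e^{cR}$ clients.*

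*(a) If it estimates the adversarial gradient at $w=0$, then for some $t$ and population its error exceeds $0.24$ with probability at least $0.4$.*

*(b) If it outputs a weight $\hat w$, then for some $t$ and population with $\min L^{\rm adv}\le0.005$, we have $L^{\rm adv}(\hat w)>0.24$ with probability at least $0.4$.*

The proofs are in Appendices B.2 and B.3. The input dimension is $O(N\ell\log B)$, so for large $B$ an example is much smaller than a head.

**Remark 3.** On architecture (2), the bound (1) for a constant head is at most $\sqrt{18}$. Under the hypotheses of Theorem 3, no choice or training of heads guarantees an error 18 times smaller. In contrast, (3) shows that joint adversarial gradient descent from $w=0$, with step size one, converges to a global minimum.

**Remark 4.** The download limit must apply to every client. If some clients from the same population can hold all the experts, then $O(1/\eta^2)$ of them suffice. This is consistent with the benefit of jointly training clients reported in [10].

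### 3.4 Networks Without Routing

Theorem 1 fails without routing, even when the loss is concave in the features.

**Theorem 4.** *For each $R>1$ there is $C$ such that the following holds. Let $\ell\ge C(u+1+\log n)$, and let $B\ge\ell$ be a power of two. There is an architecture of input dimension $O(\ell\log B)$ in which $\tilde l$ is a concave one-hidden-layer ReLU network with $B$ free binary weights, shared among its units. For any protocol with $n$ clients, heads of $\lfloor B/R\rfloor$ bits and leakage $u$, there are weights and a population for which the adversarial gradient at $w=0$ is $\pm1$ and the protocol gets its sign wrong with probability at least $0.4$.*

The proof is in Appendix B.4.

## 4 Related Works

**Decoupled Learning** Auxiliary losses [1, 13] and synthetic gradients [7] avoid end-to-end backpropagation, while federated dropout [2] sends random sub-models. The results on inconsistency in [10, 11] and the coupling-error bound for concurrent local updates in [15] are upper bounds for particular methods. We know of no earlier lower bound for adversarial gradients that covers all heads of a given size. Classical bounds for distributed estimation [16] restrict uploads and leave downloads free.

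**Population Recovery** The closest mathematical work estimates the probability of a binary string from randomly erased samples [4, 8, 9]. Polyanskiy, Suresh and Wu [9] found the exponent $\kappa(R)$ when each coordinate survives with probability $1/R$, including its transition at $R=2$. Our use of generating functions, and the exponential function in Appendix B.2, follow their approach. We go further in two ways. Lemma 1 replaces random erasure by arbitrary adaptive downloads. Theorem 1 recovers the gradient of a maximum, which requires the errors to be summable over all ranks. The moment matching in Appendix B.3 follows the method of Wu and Yang [14].

**Bounded Advice** Replacing advice about a random table by knowledge of some entries is the idea of presampling [3, 12]. Our proof of Lemma 1 uses approximate list decoding of XOR codes, as studied in [6]. In our setting the rate must be preserved, and the party that reads the uploads knows every table.

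## 5 Conclusions

For frozen routed networks with enough experts, and one-example clients whose uploads have bounded leakage, small heads can remove objective inconsistency. The cost is at most linear in the compression ratio for standard gradients and exponential in the worst case for adversarial gradients. The exponent in the accuracy is exactly $2\max(1,R-1)$.

The hard architectures are artificial, and the constants in Theorem 3 are not optimized. The lower bounds do not cover retraining the later modules, or long unperturbed uploads that could contain the example.

## A Proof of Theorem 1

### A.1 The Standard Gradient

Send a uniformly random set of $k=\lfloor N/R\rfloor\ge N/(2R)$ experts. Let $g$ be the sum of their gradients at the client's example. An inactive expert is at its minimum and has zero gradient. So $|g|\le1$, and $g\ne0$ with probability at most $k/N$.

The client uploads $Y=\operatorname{sign}g$ with probability $|g|$, and $Y=0$ otherwise. Then $(N/k)Y$ is unbiased, with second moment at most $N/k\le2R$. Averaging and applying Chebyshev's inequality proves (a).

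### A.2 The Rank Weights

For a power series, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. For $a>0$, put

$$K_a(s)=(1-s)^2e^{-a/(1-s)}.$$

On $|s|<1$ we have $\operatorname{Re}\frac1{1-s}>\frac12$, so $|K_a'(s)|\le(4+a)e^{-a/2}$. Cauchy–Schwarz and Parseval give

$$\|K_a\|_1\le|K_a(0)|+\frac{\pi}{\sqrt6}\sup_{|s|<1}|K_a'(s)|\le(7+2a)e^{-a/2}.\tag{4}$$

The right side decreases in $a$. Choose $\lambda>0$ with $4(7+2\lambda)e^{-\lambda/2}=\eta/4$. Then $\lambda=O(\log(1/\eta))$, and $\lambda=(2+o(1))\ln(1/\eta)$ as $\eta\to0$. With $\omega=1/(1-s)$, define

$$E=K_\lambda-2K_{\lambda+1}+K_{\lambda+2}=e^{-\lambda\omega}\Bigl(\frac{1-e^{-\omega}}{\omega}\Bigr)^2.$$

As a series in $s$, it satisfies $\|E\|_1\le\eta/4$. As a function of $\omega$, it is entire and equals one at zero.

Set $p=1/\mu$, $\zeta=ps/(1-(1-p)s)$ and $\Lambda=1+(\mu-1)\zeta$. Substitution gives

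$$\Lambda=\frac1{1-(1-p)s},\qquad\omega=\frac{\Lambda}{1-\zeta},\qquad\Lambda^2K_a(s)=e^{a(\mu-1)}K_{a\mu}(\zeta).\tag{5}$$

Regard $E$ as a function of $\zeta$ through $\omega$, and define the weights by

$$\sum_{r\ge0}c_r\zeta^r=\frac{1-E}{\Lambda}.$$

This function is analytic on $|\zeta|<1$, because $E=1$ at the zero $\zeta_0=-1/(\mu-1)$ of $\Lambda$.

**Size.** If a series $\Phi(\zeta)$ vanishes at $\zeta_0$, then $\|\Phi/\Lambda\|_1\le\|\Phi\|_1/(\mu-2)$. Indeed, $\Lambda=(\mu-1)(\zeta-\zeta_0)$, and each quotient $(\zeta^i-\zeta_0^i)/(\zeta-\zeta_0)$ has norm at most $1/(1-|\zeta_0|)$.

Apply this three times to $\Lambda^2-\Lambda^2E=\Lambda^3\sum_rc_r\zeta^r$. By (4), (5) and $\|\nabla A_j\|\le1$,

$$\|\hat g\|\le\mu\sum_r|c_r|\le W:=\frac{\mu}{(\mu-2)^3}\Bigl[\mu^2+4\bigl(7+2(\lambda+2)\mu\bigr)e^{(\lambda+2)(\mu-2)/2}\Bigr].$$

**Bias.** First ignore the cutoff in Step 2. Fix an example and order all the experts as in Step 3. An expert with $i$ predecessors is sampled with probability $p$, and it then has $\operatorname{Bin}(i,p)$ sampled predecessors. Its gradient therefore has coefficient $\varphi_i=\mathbb E\,c_{\operatorname{Bin}(i,p)}$ in $\mathbb E\hat g$. For small $s$,

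$$\sum_{i\ge0}\varphi_is^i=\sum_{r\ge0}\frac{c_r(ps)^r}{(1-(1-p)s)^{r+1}}=1-E(s).$$

Hence $|\varphi_0-1|+\sum_{i\ge1}|\varphi_i|\le\eta/4$. The first expert supplies the true gradient, so the bias is at most $\eta/4$. The cutoff adds at most $W\Pr[\operatorname{Bin}(N,p)>N/R]$.

### A.3 Counting Clients

For (b), take $\mu=\max(2,R)+\gamma/4$. Then $W=O(\eta^{-(\mu-2)-\gamma/4})$ and the cutoff probability is $e^{-\Omega(N)}$, with constants depending on $R$ and $\gamma$.

For (c), take $\mu=3R$. Then $W\le\eta^{-O(R)}$, and the Chernoff bound makes the cutoff probability at most $e^{-N/(3R)}$.

In both cases the hypothesis on $N$ makes the total bias at most $\eta/2$. Each client uploads a random sign with mean $\hat g/W$, and the server returns $W$ times the average. By Chebyshev's inequality, $\lceil12W^2/\eta^2\rceil$ clients suffice. This proves (b) and (c). ∎

## B Proofs of the Lower Bounds

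### B.1 Proof of Lemma 1

Fix the public coins and the server's coins. A client index, a head and a value of $\sigma$ determine a channel $q$ from the blocks $X=(x_1,\dots,x_N)$ to the upload. There are at most $2n2^b$ such channels, and this family does not depend on $t$. Put

$$\xi=\frac1{100n},\qquad\varepsilon=2^{-N}\xi,\qquad L=\frac{2^{u+1}}{\varepsilon^2},\qquad\theta=1-\frac1\varrho.$$

Choose $\tau\in(0,1/2)$ with binary entropy $\theta/2$. For large $C_\varrho$, the hypotheses give

$$(1-2\tau)^\ell\le\frac1L,\qquad2NL\,2^{-\theta B/2}\le\frac1{200n}.\tag{6}$$

**Step 1: expand the law of the upload.** Fix a channel. For $S\subseteq[N]$, define

$$\chi_{S,t}(X)=\prod_{j\in S}\chi(x_j;t_j),\qquad\hat q(S,t)=\mathbb E_X\bigl[q(\cdot\mid X)\chi_{S,t}(X)\bigr]\in L^2(\nu),$$

where $X$ is uniform. Given $y$, the blocks have density $\prod_j(1+y_j\chi(x_j;t_j))$ relative to the uniform law. So the upload has density

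$$\sum_S\Bigl(\prod_{j\in S}y_j\Bigr)\hat q(S,t).\tag{7}$$

Call a pair $(S,t)$ *heavy* if $\|\hat q(S,t)\|>\varepsilon$.

**Step 2: cover the heavy pairs by a short list.** Call two tables *close* if one is within Hamming distance $\tau B$ of the other or of its negative. Call $(S,t)$ and $(S',t')$ close if $S=S'$ and $t_j,t_j'$ are close for every $j\in S$.

If $S\ne S'$, averaging over the sign bits shows that $\chi_{S,t}$ and $\chi_{S',t'}$ are orthogonal. If $S=S'$, their inner product is $\prod_{j\in S}(\langle t_j,t_j'\rangle/B)^\ell$. By (6), pairs that are not close have inner product at most $1/L$ in absolute value.

Take $J$ heavy pairs, no two of them close. Their Gram matrix has operator norm at most $1+J/L$. Apply the corresponding Bessel inequality at each value of the upload and integrate over $\nu$. This gives

$$J\varepsilon^2\le(1+J/L)2^u=2^u+J\varepsilon^2/2,$$

so $J\le L$. Fix a maximal list of this kind. It depends only on the channel, and every heavy pair is close to one of its members.

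**Step 3: few experts are exposed.** For given $t$, let $U$ be the union of the sets $S$ for which $(S,t)$ is heavy. If $j\in U$, then $t_j$ is close to the $j$-th table of a list member. This confines $t_j$ to a fixed set of density at most $2L\,2^{-(1-\theta/2)B}$.

If $k=N$, then $|U|\le k$ trivially. Otherwise $b\le(1-\theta)(k+1)B$. The tables are independent, so the probability that some channel has $|U|>k$ is at most

$$2n2^b\bigl(2NL\,2^{-(1-\theta/2)B}\bigr)^{k+1}\le2n\bigl(2NL\,2^{-\theta B/2}\bigr)^{k+1}\le0.01.$$

Fix $t$ outside this event, and enlarge each $U$ to exactly $k$ elements. If two patterns agree on $U$, all heavy terms in (7) agree. The two upload laws are then within total variation distance $2^N\varepsilon=\xi$.

**Step 4: simulate the protocol.** Before generating each client's blocks, replace the entries of its pattern outside the relevant $U$ by $-1$. Under either population, this changes the law of the transcript by at most $n\xi=0.01$ in total variation.

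Given the past and $\sigma$, permutation invariance shows that $y_U$ has the law of $(y_1,\dots,y_k)$. The modified transcript can therefore be generated from $n$ independent copies of $(\sigma,y_1,\dots,y_k)$, by the same procedure for both populations.

The two laws of one copy have squared Hellinger distance $H^2$, since the number of positive entries is sufficient. The laws of $n$ copies are thus within total variation distance $\sqrt{nH^2}\le0.1$. The original transcripts are within $0.12$, so a guess succeeds with probability at most $0.56$. The exceptional event of Step 3 adds $0.01$. ∎

### B.2 Proof of Theorem 2

We construct patterns with $\Delta=5\eta$. By (3), either an estimate with error $\eta$ or a weight with excess loss $\eta$ then identifies the population. For $n\le\eta^{-\kappa(R)+\gamma}$ and large $C$, the size conditions of Lemma 1 hold. It remains to show that $H^2=o(\eta^{\kappa(R)-\gamma})$, uniformly in $N$.

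If $R\le2$, take $\varrho=2$. Let all entries of $y$ be equal, and let them be positive with probability $(1+\Delta)/2$ under $\pi_1$ and $(1-\Delta)/2$ under $\pi_0$. Then $H^2\le2\Delta^2$, as required.

Now let $R>2$. Implied constants below depend only on $R$ and $\gamma$. Choose, in order,

$$\max(2,R-\gamma/4)<R'<R,\qquad\frac1R<p<\frac1{R'},\qquad\frac{1-2/R'}{1-2p}<r<1.$$

Take $\varrho=pR$, so that $k=\lfloor pN\rfloor$.

**The patterns.** Define $\lambda$ by $\frac{1-r}4e^{-\lambda}=5\eta$, and expand

$$G(s)=\exp\Bigl(-\lambda\frac{1+s}{1-s}\Bigr)=\sum_iG_is^i.$$

Since $|G|\le1$ on the unit disc, $|G_i|\le1$. Let $h=\lceil C_1\lambda\rceil$, with $C_1$ chosen below. For large $C$ we have $h\le\min(k,N/4)$. Put

$$F(s)=\frac{1-r}{4}(1-s)\sum_{i<h}G_i(rs)^i=\sum_{i=0}^hF_is^i.$$

Then $\sum_iF_i=0$, $\|F\|_1\le1/2$ and $F_0=5\eta$.

Let $\mathcal U_i$ be uniform on patterns with $i$ positive entries. Let $\pi_*$ choose $j$ uniformly from $\{0,\dots,h\}$ and then make each entry positive independently with probability $j/k$. With $m=\|F\|_1/2\le1/4$, set

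$$\pi_0=(1-m)\pi_*+\sum_i(F_i)_+\,\mathcal U_i,\qquad\pi_1=(1-m)\pi_*+\sum_i(-F_i)_+\,\mathcal U_i.$$

These are probability distributions, and $\Delta=F_0=5\eta$.

The law $\operatorname{Bin}(k,j/k)$ has mode $j$, and by Markov's inequality it puts mass at least $1/2$ on $\{0,\dots,2j\}$. Consequently,

$$P_0(j)\ge\frac{3}{4(h+1)(4h+2)}\qquad(0\le j\le h).\tag{8}$$

For $j>h$ we have $P_0(j)=P_1(j)$.

**A bound on $F$.** Let $\mathbb D_p=\{1-p+ps:|s|\le1\}$ and $\psi=e^{-\lambda(R'-1)}$. We claim that

$$|Y^{2h}F(Z/Y)|\le\psi\qquad\text{for all }Y,Z\in\mathbb D_p.\tag{9}$$

Let $\Omega$ be the open disc with diameter $(1-2/R',1)$. On $\Omega$ we have $\operatorname{Re}\frac{1+s}{1-s}>R'-1$, so $|G|\le\psi$. By the choice of $r$, the disc $r\mathbb D_p$ is a compact subset of $\Omega$. Moreover, $|Y|\to1$ within $\mathbb D_p$ forces $Y\to1$. Hence there are constants $\vartheta,r_1\in(0,1)$ such that $|Y|\ge\vartheta$ implies $rZ/Y\in\Omega$ and $|rZ/Y|\le r_1$.

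If $|Y|\ge\vartheta$, we use $|Y-Z|\le1$ to bound the left side of (9) by $\frac14\bigl(\psi+r_1^h/(1-r_1)\bigr)$. If $|Y|<\vartheta$, it is at most $\sum_i|F_i||Z|^i|Y|^{2h-i}\le\vartheta^h$. A large $C_1$ gives (9) in both cases.

**The observed counts.** Take a pattern from $\mathcal U_i$ and retain each position independently with probability $p$. Mark each retained position by $e^{\mathrm i\phi}$, and each retained positive entry by a further factor $s$. The generating function is $Z^iY^{N-i}$, where

$$Y=1-p+pe^{\mathrm i\phi},\qquad Z=1-p+pse^{\mathrm i\phi}.$$

Conditioned on having size $k$, the retained set is uniform. Extracting that coefficient gives

$$\sum_j\bigl(P_0(j)-P_1(j)\bigr)s^j=\frac{1}{2\pi\Pr[\operatorname{Bin}(N,p)=k]}\int_{-\pi}^{\pi}Y^NF(Z/Y)\,e^{-\mathrm ik\phi}\,d\phi.$$

Let $|s|=1$. By (9) and the identity $|Y|^2=1-2p(1-p)(1-\cos\phi)$, the integrand has modulus at most $\psi|Y|^{N/2}\le\psi e^{-c'N\phi^2}$ for a constant $c'>0$. The integral is therefore $O(\psi/\sqrt N)$. By Stirling's formula, the binomial probability is of order $1/\sqrt N$.

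Thus the polynomial on the left is $O(\psi)$ on the unit circle, and so is each of its coefficients. With (8),

$$H^2\le\sum_{j\le h}\frac{(P_0(j)-P_1(j))^2}{P_0(j)}=O(h^3\psi^2)=O\bigl(\eta^{2(R'-1)}\log^3(1/\eta)\bigr).$$

Since $2(R'-1)>\kappa(R)-\gamma/2$, this is the required bound. ∎

### B.3 Proof of Theorem 3

Let $D=\lfloor R/22000\rfloor\ge1$ and $V=1000D^2\le N$. Let $\xi_0,\dots,\xi_D$ be the extremal points of the degree-$D$ Chebyshev polynomial rescaled to $[5,V]$. Lagrange interpolation gives numbers $e_i$ such that $Q(0)=\sum_ie_iQ(\xi_i)$ for every polynomial $Q$ of degree at most $D$.

The $e_i$ sum to one. They alternate in sign because $0\notin[5,V]$. Taking $Q$ to be the Chebyshev polynomial therefore gives

$$T:=\sum_i|e_i|=\cosh\bigl(2D\operatorname{artanh}\sqrt{5/V}\bigr)\le\cosh(0.15)<1.02.$$

The probability measures

$$\nu_1=\frac{2}{T+1}\sum_i(e_i)_+\delta_{\xi_i},\qquad\nu_0=\frac2{T+1}\Bigl(\delta_0+\sum_i(-e_i)_+\delta_{\xi_i}\Bigr)$$

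have equal moments up to degree $D$. To sample $\pi_i$, draw $\Xi\sim\nu_i$ and make each entry positive independently with probability $\Xi/N$. Then $\alpha_0\le0.01$ and $\alpha_1\ge1-e^{-5}>0.99$.

Take $\varrho=2$, so that $k\le2N/R$. The generating function of $P_i$ is $\mathbb E_{\nu_i}(1+(s-1)\Xi/N)^k$. Expand it in powers of $s-1$. The terms of degree at most $D$ agree for $i=0$ and $i=1$, so

$$H^2\le\|P_0-P_1\|_1\le\sum_{j>D}\binom kj\Bigl(\frac{2V}N\Bigr)^j\le\sum_{j>D}\Bigl(\frac{4eV}{Rj}\Bigr)^j\le2^{-D}.$$

Lemma 1 applies when $n\le2^D/100$, which follows from $n\le e^{cR}$ for suitable $c$ and $C$. Every guess of the population then fails with probability at least $0.43$ for some $t$ and one of the two populations.

By (3), the gradients at zero are $\pm\Delta/4$, with $\Delta/4>0.24$. Guessing by the sign of the estimate proves (a).

For (b), the minimum loss is $\alpha_0/2\le0.005$. Guess $\mathcal D_+$ exactly when $\sin\hat w<0$. A wrong guess implies $L^{\rm adv}(\hat w)\ge(\alpha_0+\alpha_1)/4>0.24$. ∎

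### B.4 Proof of Theorem 4

Use the module and populations of Section 3.2 with $N=1$, where $\pi_1$ is concentrated at $+1$ and $\pi_0$ at $-1$. Give $v$ the coordinates $v_1,\dots,v_{\ell-1}$. Write $v_0$ for the feature carrying $a_0$, write $\bar a_r$ for the features carrying the address $a_r$, and put $v_\ell=z_0$. Define

$$\tilde l(z)=1-\sum_{r=1}^\ell\ \sum_{a\in\{\pm1\}^{\log_2B}}\ \sum_{s=\pm1}\Bigl(s\bigl(v_r-t(a)v_{r-1}\bigr)+\langle a,\bar a_r\rangle-\log_2B\Bigr)_+.$$

This is a concave one-hidden-layer ReLU network.

Let $|w|\le1$. On every reachable feature, $\bar a_r=a_r$ and all units with $a\ne a_r$ vanish. Hence

$$\tilde l=1-\sum_r|v_r-t(a_r)v_{r-1}|.$$

By the triangle inequality, this is at most $1-|\sigma w-y_1|=\sigma y_1w$. The choice $v_r=t(a_r)v_{r-1}$ for $r<\ell$ attains the bound. Thus $L_\pm^{\rm adv}(w)=\pm w$.

The proof of Lemma 1 uses only the law of $\sigma$ and the blocks, so it applies to this architecture too. Choose $1<\varrho<R$. Then $k=0$ and $H^2=0$, and the lemma gives the claim. ∎
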